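# LOCAL STABLE LIMITS OF MARTINGALE TRANSFORMS WITHOUT MIXING, WITH APPLICATION TO GARCH ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=\sum_{t\le n}G_tY_t$, where the noise $(Y_t)$ is i.i.d. and regularly varying with index $\alpha\in(0,2)$, centered if $\alpha>1$ and symmetric if $\alpha=1$. The multipliers $G_t$ are predictable and jointly stationary ergodic with the noise, span $\mathbb R^d$, and have a moment of order greater than $\alpha$. We show that $S_n$ equals an exactly $\alpha$-stable vector plus an error which is bounded in probability. After adding an independent vector with a density, the stable approximation holds in total variation if and only if the characteristic function tends to zero at each nonzero frequency. No mixing or second-order tail condition is needed.

For general martingale differences there is a sharp threshold. Let $\alpha\in(1,2)$, and consider the stationary ergodic martingale differences whose conditional tails agree with a symmetric Pareto tail up to a relative error $\omega(y)\downarrow0$. All of them have a stable weak limit. The approximation with bounded error holds for all of them if and only if $\int_1^\infty\omega^2(y)\,dy/y<\infty$. As an application we obtain, under the assumptions of Mikosch and Straumann, a stable representation of the GARCH quasi maximum likelihood estimator whose remainder is the square of the rate of convergence.

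**1. Introduction.** Our starting point is the work of Mikosch and Straumann [16] on Gaussian quasi maximum likelihood estimation (QMLE) in the GARCH model

$$X_t=\sigma_tZ_t,\qquad \sigma_t^2=\alpha_0+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\tag{1.1}$$

where $(Z_t)$ is i.i.d. with mean zero and variance one. At the true parameter the score is a martingale transform

$$S_n=\sum_{t=1}^nG_tY_t,\tag{1.2}$$

with $Y_t=(Z_t^2-1)/2$ and a predictable stationary ergodic sequence $(G_t)$. If $EZ_1^4<\infty$, ergodicity suffices for a normal limit. If $Z_1^2$ is regularly varying with index $\alpha\in(1,2)$, the limit is stable (Hall and Yao [10]). In [16] this is deduced from a general theorem, $a_n^{-1}S_n\stackrel d\to\zeta$, proved under a mixing condition. The question behind that paper is how much of the heavy-tailed limit theory follows from the martingale structure alone. For weak convergence, Jakubowski's principle of conditioning [12, 13] allows one to replace mixing by ergodicity.

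Weak convergence describes $S_n$ only at the scale $a_n$. For i.i.d. summands the classical local limit theorems describe it down to the scale one; see [11], Chapter 4. The local stable limit theorems for dependent summands known to us rest on spectral properties of transfer operators or on strong forms of mixing; see Aaronson and Denker [1], Melbourne, Pène and Terhesiu [14] and Merlevède, Peligrad and Peligrad [15]. In the negative direction, El Machkouri and Volný [7] showed that the pointwise local theorem fails even for bounded stationary ergodic martingale differences. A basic difficulty in (1.2) is feedback: $G_t$ may read the position of the sum at many scales and react to it.

We have two aims. *First*, we show that for i.i.d. noise, under the tail and moment conditions of [16] and with multipliers spanning $\mathbb R^d$, ergodicity implies

$$S_n=a_n\zeta_n+O_P(1),\qquad \zeta_n\stackrel d=\zeta.\tag{1.3}$$

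Weak convergence is the same statement with error $o_P(a_n)$. We also give a necessary and sufficient condition for a local theorem in total variation. *Second*, for $\alpha\in(1,2)$ we determine how far the independence of the noise can be relaxed. Relative errors in its conditional tails are harmless if they are square integrable on the logarithmic scale, and no weaker monotone bound suffices. In particular, (1.3) can fail even when the conditional tails are uniformly asymptotic to one Pareto tail.

In a Lindeberg expansion of the law of $S_n$ every dyadic scale contributes an error, and the sum of their norms diverges. We replace the triangle inequality by a weak type $(1,1)$ inequality and recover $L^1$ convergence from positivity. This device goes back to Allard's strong constancy lemma [2]; we follow its use by De Philippis and Rindler [6]. For infinite variance each value of $G_t$ produces a different singular integral, and we control all of them by chaining in $L^\kappa$ with $\kappa<1$. The counterexample is modeled on Riesz products [17]. The threshold resembles the square Dini condition of Fabes, Jerison and Kenig [8] for elliptic measure.

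Section 2 contains the analytic tools. The main results are stated and proved in Section 3, and Section 4 treats the QMLE.

**2. Preliminaries.** We write $\langle x\rangle=1+|x|$ and $\hat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. The symbol $\|\cdot\|$ denotes the $L^1(\mathbb R^d)$ norm or the total variation norm, and $w_r$ is the uniform density on the centered ball of radius $r$. Positive constants $c,C$ may change from line to line.

*Regular variation.* Let $Y$ be regularly varying with index $\alpha\in(0,2)$. That is, $\bar F(y)=P(|Y|>y)$ varies regularly with index $-\alpha$ and $P(\pm Y>y)/\bar F(y)\to p_\pm$. Assume $EY=0$ if $\alpha>1$, and $Y$ symmetric if $\alpha=1$. Fix $\delta>0$ with

$$4\delta\le\min(\alpha,2-\alpha),\qquad\text{and}\quad 4\delta\le\alpha-1\ \text{ if }\alpha>1.\tag{2.1}$$

By the smooth variation theorem ([5], Theorem 1.8.2) there is a smooth positive function $a_t=a(t)$ such that $t\bar F(a_t)\to1$ and $ta'(t)/a(t)\to1/\alpha$ as $t\to\infty$, and

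$$\frac1{\alpha+\delta}\le\frac{ta'(t)}{a(t)}\le\frac1{\alpha-\delta},\qquad \frac{t^2|a''(t)|}{a(t)}\le C,\qquad t>0.\tag{2.2}$$

Put $B(x)=\bar F(x)+x^{-2}E[Y^2;|Y|\le x]+x^{-1}|E[Y;|Y|\le x]|$. Karamata's theorem gives $B\le C\bar F$, so $B(a_s)\le C/s$. Writing $va_t=a_s$ and using (2.2), we get

$$tB(va_t)\le C\max(v^{-\alpha-\delta},v^{-\alpha+\delta}),\qquad t,v>0.\tag{2.3}$$

It is classical that $t(Ee^{isY/a_t}-1)\to\psi(s)$, where $\psi(s)=-\pi|s|/2$ for $\alpha=1$, and otherwise

$$\psi(s)=-\Gamma(1-\alpha)\{p_+(-is)^\alpha+p_-(is)^\alpha\}.$$

*Stable densities.* Let $G$ be a random vector in $\mathbb R^d$ with $E|G|^\alpha<\infty$, not concentrated on a proper linear subspace. Define the strictly stable vector $\zeta$ by

$$Ee^{i\xi\cdot\zeta}=e^{\Psi(\xi)},\qquad \Psi(\xi)=E\psi(\xi\cdot G),\tag{2.4}$$

and let $q_t$ be the density of $a_t\zeta$. With $\|f\|_{(t)}=\int\langle x/a_t\rangle^\delta|f(x)|\,dx$ we have

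$$\|\partial_s^j\nabla^kq_s\|_{(t)}\le C_k\,t^{-j}a_t^{-k},\qquad j\le2,\quad 1\le t\le s\le t+1.\tag{2.5}$$

To see this, split the Lévy measure at radius one. Then $\Psi=\Psi_0+\hat\lambda$, where $\lambda$ is a finite measure with a moment of order $\delta$. The function $\Psi_0$ is smooth, its derivatives grow at most polynomially, and $\operatorname{Re}\Psi_0\le C-c|\xi|^\alpha$. Hence $\Psi^je^\Psi$ is the Fourier transform of a finite sum of Schwartz functions convolved with finite measures having a moment of order $\delta$. Scaling and (2.2) give (2.5).

We use without comment that $\|q_t(\cdot-x)-q_t\|\to0$ for fixed $x$, that $\hat q_t(\xi)\to0$ for $\xi\ne0$, and that replacing $a_t$ by an asymptotically equivalent quantity changes $q_t$ by $o(1)$ in norm.

*Partial couplings.* Let $\mu,\mu'$ be positive measures of the same finite mass, and put $f=\mu*w_r$, $f'=\mu'*w_r$. The measure

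$$\Big(\int\frac{\min(f,f')(z)}{f(z)f'(z)}\,w_r(z-x)w_r(z-x')\,dz\Big)\mu(dx)\mu'(dx')\tag{2.6}$$

is carried by $\{|x-x'|\le2r\}$. Its marginals are dominated by $\mu$ and $\mu'$, and it leaves the mass $\|f-f'\|/2$ unmatched.

*A weak type inequality.* Let $\nu$ be either the measure $dy/\langle y\rangle$ on $\mathbb R$ or the unit mass on a one-point space. For a function $c$ on that space put

$$\|c\|_*=\sup|c|+\|c\|_{L^2(\nu)}.$$

A *kernel* is a family of functions $K_y(t)=K_y(t,\cdot)$ on $\mathbb R^d$, $t\ge1$, each with integral zero. In the one-point case we call it *scalar* and omit $y$. Set

$$[K_y]_t=t\big(\|K_y(t)\|_{(t)}+a_t\|\nabla K_y(t)\|+t\|\partial_tK_y(t)\|\big).$$

For $0<b\le A$ and an integer $L\ge1$, we say that $K$ *has constants $(A,b)$ on $[L,\infty)$* if

$$\sup_y[K_y]_t\le A,\qquad\int[K_y]_t\,\nu(dy)\le A,\qquad t\int\|K_y(t)\|\,\nu(dy)\le b,\qquad t\ge L.$$

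We equip $\mathbb Z\times\mathbb R^d$ with counting measure times Lebesgue measure. The next proof adapts the vector-valued Calderón–Zygmund argument [3].

LEMMA 2.1. *Let $K$ have constants $(A,b)$ on $[L,\infty)$. Let $f(j,x,y)$, $j\ge1$, be measurable with $\|f(j,x,\cdot)\|_*\le h(j,x)$, and put*

$$\mathcal Kf(n,\cdot)=\sum_{j=1}^n\int K_y(L+n-j)*f(j,\cdot,y)\,\nu(dy).$$

*Then $\lambda\,|\{|\mathcal Kf|>\lambda\}|\le CA^{3/4}b^{1/4}\sum_j\|h(j,\cdot)\|$ for all $\lambda>0$. The constant $C$ does not depend on $K$ or $L$.*

PROOF. Set $K(k)=0$ for $k<L$. Up to a shift in time, $\mathcal K$ is convolution with $K$. Put $M=(Ab)^{1/2}$ and $M'=A^{3/4}b^{1/4}\ge M$, and let $\|\cdot\|_\nu$ be the norm of $L^1(dx\,\nu(dy))$. Taking geometric means of the assumed bounds gives, for $k,k'\ge L$ with $|k-k'|\le k/2$,

$$\begin{aligned}\|\langle\cdot/a_k\rangle^{\delta/2}K(k)\|_\nu&\le M/k,\\ \|K(k',\cdot-z)-K(k)\|_\nu&\le CMk^{-1}\{(|z|/a_k)^{1/2}+(|k-k'|/k)^{1/2}\}.\end{aligned}\tag{2.7}$$

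Use the first bound with the vanishing integral, and the second with $k'=k$ and $z=\pi\xi/|\xi|^2$. This yields

$$\int|\hat K_y(k,\xi)|\,\nu(dy)\le CMk^{-1}\min\{(a_k|\xi|)^{\delta/2},(a_k|\xi|)^{-1/2}\}.$$

By (2.2), $s_y(\xi)=\sum_k|\hat K_y(k,\xi)|$ therefore satisfies $\int s_y\,\nu(dy)\le CM$. The same argument for fixed $y$ gives $s_y\le CA$. Thus $\|s(\xi)\|_{L^2(\nu)}\le CM'$. By Plancherel's theorem in $x$, Young's inequality in time and the Cauchy–Schwarz inequality in $y$, the operator $\mathcal K$ has norm at most $CM'$ between the corresponding $L^2$ spaces.

Next let $D_r=\{(k,x):|k|\le r,\ |x|\le a(r)\}$. We claim that

$$\int_{D_{4r}^c}\int|K_y(k-l,x-z)-K_y(k,x)|\,\nu(dy)\le CM,\qquad(l,z)\in D_r.\tag{2.8}$$

For $k>4r$ with $k,k-l\ge L$, sum the second bound in (2.7). At most $r$ values of $k>4r$ have exactly one of $k,k-l$ below $L$, and each contributes at most $b/r$. Times $k<-4r$ contribute nothing. If $|k|\le4r$, then $|x|>a(4r)\ge2a(r)$. By the first bound in (2.7), this region contributes at most $2M\sum_{1\le k\le5r}k^{-1}(a_k/a(r))^{\delta/2}\le CM$. This proves (2.8).

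For $i\in\mathbb Z$, partition $\mathbb N\times\mathbb R^d$ into boxes, each the product of a dyadic interval of $\max(1,2^i)$ integers and a dyadic cube of side $2^{\lfloor\log_2a(2^i)\rfloor}$. These partitions are nested, and the measures of successive generations have bounded ratio. Let $H=\sum_j\|h(j,\cdot)\|$, and select the maximal boxes on which the average of $h$ exceeds $\lambda/M'$. Their total measure is at most $M'H/\lambda$.

Let $f_0$ equal the average of $f$ on each selected box, and $f_0=f$ elsewhere. Then $\|f_0(j,x,\cdot)\|_*\le C\lambda/M'$ a.e., and this function of $(j,x)$ has integral at most $H$. The $L^2$ bound gives $|\{|\mathcal Kf_0|>\lambda/2\}|\le CM'H/\lambda$. The function $f-f_0$ has mean zero on each selected box. By (2.8), with the supremum norm in $y$, the integral of $|\mathcal K(f-f_0)|$ outside a set of measure $CM'H/\lambda$ is at most $CMH$. Markov's inequality completes the proof. □

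**3. Local stable limits for martingale transforms.** Let $T$ be an invertible ergodic measure preserving map of a standard probability space. Let $\mathcal F_t=T^{-t}\mathcal F_0$ be an increasing filtration, and write $E_t=E(\cdot\mid\mathcal F_t)$. We consider (1.2) with $(G_t,Y_t)=(G_1,Y_1)\circ T^{t-1}$, where $G_1\in\mathbb R^d$ is $\mathcal F_0$-measurable and $Y_1\in\mathbb R$ is $\mathcal F_1$-measurable. Denote the law of $S_n$ by $p_n$, and its conditional law given $\mathcal F_0$ by $p_n^0$.

3.1. *Basic assumptions.* The conditions involve a reference variable $Y$.

A.1. $Y$ is regularly varying with index $\alpha\in(0,2)$, centered if $\alpha>1$ and symmetric if $\alpha=1$.

A.2. $E|G_1|^{\alpha'}<\infty$ for some $\alpha'>\alpha$, and $G_1$ is not concentrated on a proper linear subspace.

A.3. One of the following holds.

(a) $Y_1$ is independent of $\mathcal F_0$ and distributed as $Y$.

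(b) $\alpha\in(1,2)$, $E|Y_1|<\infty$ and $E_0Y_1=0$. The random functions $\varepsilon_t$ defined by

$$P(\pm Y_t>y\mid\mathcal F_{t-1})=P(\pm Y>y)+\varepsilon_t(\pm y)\bar F(y),\qquad y>0,\tag{3.1}$$

vanish at $\pm\infty$ a.s., and

$$E\Big[\langle G_1\rangle^{\alpha'}\Big\{\sup_y|\varepsilon_1(y)|+\Big(\int\varepsilon_1^2(y)\frac{dy}{1+|y|}\Big)^{1/2}\Big\}\Big]<\infty.$$

Let $n\bar F(a_n)\to1$, define $\zeta$ by (2.4) with $G=G_1$, and let $q_n$ be the density of $a_n\zeta$.

3.2. *Main results.*

THEOREM 3.1. *Assume* A.1–A.3.

(i) *We have $\displaystyle\lim_{r\to\infty}\limsup_{n\to\infty}E\|p_n^0*w_r-q_n\|=0$.*

(ii) *On an extension of the probability space there are vectors $\zeta_n\stackrel d=\zeta$ such that $(S_n-a_n\zeta_n)$ is bounded in probability.*

(iii) *Let $U$ have a density and be independent of $(S_n)$. Then $a_n^{-1}(S_n+U)\to\zeta$ in total variation if and only if*

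$$Ee^{i\xi\cdot(S_n+U)}\to0\qquad\text{for every }\xi\ne0.\tag{3.2}$$

The second theorem shows that the square in A.3(b) is exact.

THEOREM 3.2. *Let $\alpha\in(1,2)$, $d=1$, $G_t=1$, and let $Y$ be symmetric with $\bar F(y)=\frac12\min(1,y^{-\alpha})$, $y>0$. Let $\omega:[0,\infty)\to(0,\infty)$ decrease to zero. Consider all stationary ergodic martingale difference sequences $(Y_t)$ which satisfy* (3.1) *with $|\varepsilon_t(y)|\le\omega(|y|)$. Each of them satisfies $a_n^{-1}S_n\stackrel d\to\zeta$. The conclusion of Theorem* 3.1(ii) *holds for all of them if and only if*

$$\int_1^\infty\omega^2(y)\,\frac{dy}y<\infty.$$

REMARK 3.3. By (ii), $a_n^{-1}(S_n+r_nU)\to\zeta$ in total variation whenever $r_n\to\infty$ and $r_n=o(a_n)$, with or without (3.2). No rate in the Kolmogorov distance is asserted.

REMARK 3.4. If $S_n\in\mathbb Z^d$, take $U$ uniform on $[0,1)^d$. Then (iii) says that

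$$\sum_{x\in\mathbb Z^d}\big|P(S_n=x)-P(a_n\zeta\in x+[0,1)^d)\big|\to0$$

if and only if $\hat p_n(\xi)\to0$ for all $\xi\notin2\pi\mathbb Z^d$. If instead some $p_m^0$ is a.s. absolutely continuous, then (iii) also holds with $U=0$. Indeed, for $n\ge m$ we have $\|p_n*w_\tau-p_n\|\le E\|p_m^0*w_\tau-p_m^0\|$, which vanishes as $\tau\to0$.

REMARK 3.5. Condition (3.2) can fail even for i.i.d. symmetric stable noise. Let $\Theta_t=\Theta_{t-1}+G_tY_t$ modulo one, with $G_t=\tau$ if $\Theta_{t-1}\in[0,1/2)$ and $G_t=1$ otherwise. This chain is uniformly ergodic. For small $\tau>0$ its invariant law $\mu$ is not uniform, since under the uniform law the flows between the two halves would not balance. Hence $Ee^{2\pi ikS_n}\to|\hat\mu(2\pi k)|^2>0$ for some integer $k\ne0$.

REMARK 3.6. Under A.3(a) the conditional tail of $|G_tY_t|$ is $\bar F(y/|G_t|)$. Its relative deviation from $|G_t|^\alpha\bar F(y)$ need not be square integrable on the logarithmic scale; take $\bar F(y)=y^{-\alpha}e^{\sqrt{\log y}}$ for large $y$. The proof uses instead that the conditional laws form a family with finitely many parameters.

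3.3. *Proof of Theorem* 3.1(i) *and* (ii). Choose $\delta$ as in (2.1) with $\alpha+3\delta\le\alpha'$. For (i) we may take $a_n$ from (2.2). Under A.3(a) put $\varepsilon_t=0$ and omit the kernels $J$ below.

*Step 1. The kernels.* For $g\in\mathbb R^d$ define a scalar kernel $K^g$, and a kernel $J^g$ over $\nu(dy)=dy/\langle y\rangle$, by

$$\begin{aligned}K^g(t,x)&=Eq_t(x-gY)-q_{t+1}(x),\\ J_y^g(t,x)&=-\operatorname{sign}(y)\langle y\rangle\bar F(|y|)\;g\cdot\{\nabla q_t(x-gy)-\nabla q_t(x)\}.\end{aligned}$$

Under A.3(b), Fubini's theorem and the vanishing means give, for smooth $\phi$ with bounded derivative,

$$E_{j-1}\phi(Y_j)-E\phi(Y)=\int\operatorname{sign}(y)\{\phi'(y)-\phi'(0)\}\varepsilon_j(y)\bar F(|y|)\,dy.\tag{3.3}$$

In both cases, therefore,

$$E_{j-1}q_t(x-G_jY_j)-q_{t+1}(x)=K^{G_j}(t,x)+\int\varepsilon_j(y)J_y^{G_j}(t,x)\,\nu(dy).\tag{3.4}$$

Let $R=\langle g\rangle$ and $\Delta=|g-g'|\le\sqrt d$. We claim that $K^g$ and $J^g$ have constants $A=b=CR^{\alpha+\delta}$ on $[1,\infty)$, and that

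$$t\|K^g(t)-K^{g'}(t)\|+t\int\|J_y^g(t)-J_y^{g'}(t)\|\,\nu(dy)\le CR\Delta^\delta.\tag{3.5}$$

Taylor's formula on $\{R|Y|\le a_t\}$ and the triangle inequality on its complement show that

$$\|Eu(\cdot-gY)-u\|_{(t)}\le C\sum_{k\le2}a_t^k\|\nabla^ku\|_{(t)}\Big\{B(a_t/R)+E\big[(R|Y|/a_t)^\delta;R|Y|>a_t\big]\Big\}.$$

By (2.3) and $2\delta<\alpha$, the braces are at most $CR^{\alpha+\delta}/t$. Apply this to $u=q_t,\nabla q_t,\partial_tq_t$, and apply (2.5) to $q_{t+1}-q_t=\int_t^{t+1}\partial_sq_s\,ds$. We obtain $[K^g]_t\le CR^{\alpha+\delta}$. Moreover,

$$\|q_t(\cdot-gy)-q_t(\cdot-g'y)+y(g-g')\cdot\nabla q_t\|\le C\Delta Ry^2/a_t^2.$$

Splitting at $|Y|=\Delta^{-1/2}a_t$ gives $\|K^g(t)-K^{g'}(t)\|\le CR\,B(\Delta^{-1/2}a_t)\le CR\Delta^\delta/t$.

For $J$, put $v=\langle y\rangle/a_t$ and note that $\bar F(|y|)\le C\bar F(va_t)$. By (2.5), (2.3) and (2.1),

$$[J_y^g]_t\le Ct\bar F(va_t)\,Rv\min\{Rv,(Rv)^\delta\}\le CR^{\alpha+\delta}\min\{Rv,(Rv)^{-1}\}^\delta.$$

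Similarly,

$$t\|J_y^g(t)-J_y^{g'}(t)\|\le Ct\bar F(va_t)\,v\{\Delta\min(1,Rv)+R\min(1,\Delta v)\}\le CR\Delta^\delta\min(v,v^{-1})^\delta.$$

Since $\nu(dy)=dv/v$ on each half-line, the claims follow.

*Step 2. Chaining.* Let $Q$ range over the half-open dyadic cubes of side $2^{-i}$, $i\ge0$, and let $g_Q$ be the lower corner of $Q$. Put $K^Q=K^{g_Q}$ if $i=0$. Otherwise put $K^Q=K^{g_Q}-K^{g_{Q'}}$, where $Q'$ is the parent of $Q$. Define $J^Q$ in the same way. By (3.5), $K^g=\sum_{Q\ni g}K^Q$ and $J^g=\sum_{Q\ni g}J^Q$.

The kernels $K^Q,J^Q$ have constants $A_Q=C\langle g_Q\rangle^{\alpha+\delta}$ and $b_Q=A_Q\min(1,\langle g_Q\rangle2^{-\delta i})$. As $\delta\le1/4$,

$$M_Q:=A_Q^{3/4}b_Q^{1/4}\le C\langle g_Q\rangle^{\alpha+2\delta}2^{-\delta^2i}.$$

Put $m_Q=E[1+\|\varepsilon_1\|_*;G_1\in Q]$, and fix $\kappa\in(0,1)$ with $\delta^2\kappa>d(1-\kappa)$. By Hölder's inequality, the sum of $(m_QM_Q)^\kappa$ over generation $i$ is at most

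$$C2^{-\delta^2\kappa i}\Big(\sum m_Q\langle g_Q\rangle^{\alpha+3\delta}\Big)^\kappa\Big(\sum\langle g_Q\rangle^{-\delta\kappa/(1-\kappa)}\Big)^{1-\kappa}\le C2^{-\delta^2\kappa i+d(1-\kappa)i}.$$

Hence

$$\sum_Q(m_QM_Q)^\kappa<\infty.\tag{3.6}$$

For a kernel $K$ and a stationary sequence of random functions $c_j(y)$, write

$$\Phi_L[K,c](n,x)=\sum_{j=1}^nE_0\int c_j(y)K_y(L+n-j,x-S_{j-1})\,\nu(dy).$$

Let $F_L(n,\cdot)=p_n^0*q_L-q_{L+n}$ and $\bar K=EK^{G_1}$. Telescoping $E_0q_{L+n-j}(x-S_j)$ over $j=0,\dots,n$ and using (3.4), we find

$$F_L=\Phi_L[\bar K,1]+\sum_Q\Phi_L\big[K^Q,I_Q(G)-P(G_1\in Q)\big]+\sum_Q\Phi_L\big[J^Q,I_Q(G)\varepsilon\big].\tag{3.7}$$

For each $n$ the series converge absolutely in $L^1(dP\,dx)$, by (3.6) and $b_Q\le M_Q$.

*Step 3. The expansion is small in $L^\kappa$.* For fixed $\rho>0$ define

$$\mathcal N(F)=\sup_{N\ge1}\frac1{Na_N^d}\sum_{n=1}^NE\int_{|x|\le\rho a_N}|a_N^dF(n,x)|^\kappa\,dx.$$

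This functional is countably subadditive. If $K$ has constants $(A,b)$ on $[L,\infty)$, then

$$\mathcal N(F)\le C_\rho\big(\sup_nE\|F(n,\cdot)\|\big)^\kappa,\qquad\mathcal N(\Phi_L[K,c])\le C_\rho\big(A^{3/4}b^{1/4}E\|c_1\|_*\big)^\kappa.\tag{3.8}$$

The first bound is Jensen's inequality. For the second, apply Lemma 2.1 to $f(j,x,y)=E_0[c_j(y)w_\tau(x-S_{j-1})]$, $j\le N$, and let $\tau\to0$. Then use Jensen's inequality and Kolmogorov's inequality

$$\int_D|F|^\kappa\le C|D|^{1-\kappa}\big(\sup_\lambda\lambda|\{|F|>\lambda\}|\big)^\kappa.$$

We show that $\mathcal N(F_L)\to0$ as $L\to\infty$. By (3.6), (3.8) and dominated convergence, it suffices to treat each term of (3.7) separately.

*The mean kernel.* We have $[\bar K]_t\le C$. By the Kolmogorov–Riesz criterion, the functions $ta_t^d\bar K(t,a_t\cdot)$ are relatively compact in $L^1$. With $Y$ independent of $G_1$, their Fourier transforms are

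$$e^{\Psi(\xi)}\,t\Big[Ee^{i\xi\cdot G_1Y/a_t}-\exp\big\{((a_{t+1}/a_t)^\alpha-1)\Psi(\xi)\big\}\Big].$$

These tend to $e^\Psi(\Psi-\Psi)=0$. Dominated convergence applies because $t|Ee^{isY/a_t}-1|\le C\langle s\rangle^{\alpha+\delta}$ by (2.3). Thus $t\|\bar K(t)\|\to0$. So $\bar K$ has constants $(C,o(1))$ on $[L,\infty)$, and (3.8) applies.

*The kernels $K^Q$.* Let $c_j=I_Q(G_j)-P(G_1\in Q)$. By the mean ergodic theorem, $c_j=u_{j+1}-u_j+c_j'$, where $(u_j)$ is bounded and stationary and $E|c_1'|$ is as small as we please. By (3.8), the contribution of $c'$ is small uniformly in $L$. Summation by parts bounds the expected $L^1$ norm of the other contribution, uniformly in $n$, by

$$C_Q\sup|u_1|\Big(L^{-1}+\sum_{k\ge L}\big\{k^{-2}+k^{-1}E\min(1,|G_1Y_1|/a_k)\big\}\Big).$$

This tends to zero because $E|G_1Y_1|^\delta<\infty$.

*The kernels $J^Q$.* Split $\varepsilon_j$ at $|y|=y_0$. By dominated convergence, $E\|\varepsilon_1I_{\{|y|>y_0\}}\|_*\to0$ as $y_0\to\infty$, so (3.8) controls the outer part uniformly in $L$. By (2.5), the inner part has expected $L^1$ norm at most $C_{Q,y_0}\sum_{k\ge L}a_k^{-2}$, which tends to zero.

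*Step 4. Positivity.* The function $F_L(n,\cdot)$ has integral zero, so its norm is twice the integral of its negative part. That negative part is at most $q_{L+n}$. For $N\ge L$ and $N/4\le n\le N$ we have $a_N^dq_{L+n}\le C$, and hence $a_N^d(F_L)_-\le C|a_N^dF_L|^\kappa$. With $e_n=E\|F_L(n,\cdot)\|$ it follows that

$$\gamma_L:=\sup_{N\ge L}\frac1N\sum_{N/4\le n\le N}e_n\le C\mathcal N(F_L)+2P(|\zeta|>c\rho).$$

Letting $L\to\infty$ and then $\rho\to\infty$, we get $\gamma_L\to0$.

*Step 5. From most times to all times.* Every large $N$ can be written as $n+n'$ with $n,n'\in[N/4,3N/4]$ and $e_n+e_{n'}\le8\gamma_L$. Conditioning on $\mathcal F_{n'}$ and using stationarity,

$$E\|p_N^0*q_L-p_{n'}^0*q_{L+n}\|\le e_n.$$

As $N\to\infty$, we have $\|q_{L+n}-q_L*q_{L+n}\|\to0$. Also,

$$E\|p_{n'}^0*q_L*q_{L+n}-q_{L+n'}*q_{L+n}\|\le e_{n'}.$$

The last convolution is the density of $(a_{L+n'}^\alpha+a_{L+n}^\alpha)^{1/\alpha}\zeta$, so it differs from $q_N$ by $o(1)$. We have proved

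$$\lim_{L\to\infty}\limsup_{N\to\infty}E\|p_N^0*q_L-q_N\|=0.\tag{3.9}$$

Since $\|w_r*q_L-w_r\|\to0$ as $r\to\infty$, part (i) follows.

*Step 6. The coupling.* The measures $\mu_n=p_n$ and $\mu_n'=q_n\,dx$ satisfy

$$\lim_{r\to\infty}\limsup_{n\to\infty}\|(\mu_n-\mu_n')*w_r\|=0.$$

Apply (2.6) with a large radius $r_1$. The unmatched remainders again have this property, because the matched parts differ by at most $Cr_1/r$ after convolution with $w_r$. Iterating, we find radii $r_1<r_2<\cdots$ such that the mass left after $i$ rounds has upper limit at most $2^{-i}$ as $n\to\infty$.

For the $n$th pair perform $n$ rounds and couple the rest arbitrarily. Then $\limsup_nP(|S_n-a_n\zeta_n|>2r_i)\le2^{-i}$ for every $i$. This proves (ii). □

3.4. *Proof of Theorem* 3.1(iii). Necessity is immediate from $\hat q_n(\xi)\to0$. For sufficiency fix $\tau>0$, and let $W$ be an independent vector with density $w_\tau$. Let $\pi_n^k$ be the conditional density of $S_n+W$ given $\mathcal F_k$.

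*Step 1. Uniform integrability.* We claim that

$$\iota(H):=\limsup_nE\int(\pi_n^0-Hq_n)_+\to0,\qquad H\to\infty.\tag{3.10}$$

Apply (2.6) to $p_n^0$ and $q_n$. By (i), the expected unmatched mass has small upper limit when $r$ is large. The matched part $p'$ of $p_n^0$ satisfies $p'*w_\tau\le(1+2r/\tau)^d\,q_n*w_{\tau+2r}$. Since $\|q_n*w_{\tau+2r}-q_n\|\to0$, (3.10) follows.

*Step 2. The sum forgets its first terms.* For fixed $k$,

$$E\|\pi_n^k-\pi_n^0\|\to0.\tag{3.11}$$

To prove this, let $V$ be an independent vector with density $w_r$, $r>\tau$. Let $\rho_n^k$ be the conditional density of $S_n+V$ given $\mathcal F_k$, and put

$$R_k=(\pi_n^k/\rho_n^k)(S_n+V)=(r/\tau)^dP(|V|\le\tau\mid S_n+V,\mathcal F_k).$$

Then $R_0=E(R_k\mid S_n+V,\mathcal F_0)$. By stationarity, $ER_k^2=s_{n-k}$ depends only on $n-k$. Hence $(s_n)$ is nonincreasing and $E(R_k-R_0)^2=s_{n-k}-s_n\to0$.

Truncating the ratios $\pi_n^i/\rho_n^i$ at $H$ gives

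$$E\|\pi_n^k-\pi_n^0\|\le E|R_k-R_0|+HE\|\rho_n^k-\rho_n^0\|+\sum_{i\in\{0,k\}}E\int(\pi_n^i-H\rho_n^i)_+.$$

By (i) and stationarity, $\lim_r\limsup_nE\|\rho_n^i-q_n\|=0$ for $i=0,k$. Letting $n\to\infty$ and then $r\to\infty$ leaves at most $2\iota(H)$. This proves (3.11).

*Step 3. A fixed frequency.* For every $\xi$,

$$\lim_{L\to\infty}\limsup_{n\to\infty}\big\|E[e^{i\xi\cdot S_n}q_L(\cdot-S_n)]-\hat p_n(\xi)q_n\big\|=0.\tag{3.12}$$

Indeed, with $v_k=E|E_0e^{i\xi\cdot S_k}|^2$ we have

$$E|E_{n-k}e^{i\xi\cdot S_n}-E_0e^{i\xi\cdot S_n}|^2=v_k-v_n,$$

so $(v_k)$ converges. In the argument of $q_L$ replace $S_n$ by $S_{n-k}$. Condition on $\mathcal F_{n-k}$, replace $E_{n-k}e^{i\xi\cdot S_n}$ by $E_0e^{i\xi\cdot S_n}$, and restore $S_n$. The norm in (3.12) is then at most

$$2E\|q_L(\cdot-S_k)-q_L\|+(v_k-v_n)^{1/2}+E\|p_n^0*q_L-q_n\|.$$

Let $n$, $L$ and $k$ tend to infinity in this order, using (3.9).

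*Step 4. Continuous spectrum does not contribute.* Let $(h_n)$ be uniformly equicontinuous functions with $|h_n|\le c_0$. By the Arzelà–Ascoli theorem, the asymptotic translation invariance of $q_n$ and Bochner's theorem, every subsequence has a further subsequence along which

$$\int h_n(x+y)\overline{h_n(x)}\,q_n(x)\,dx\to\hat\sigma(y),\qquad y\in\mathbb R^d,$$

for a finite positive measure $\sigma$. We call $\sigma$ the spectral measure of $(h_n)$, and write $\sigma_a,\sigma_c$ for its atomic and continuous parts. For a finite complex measure $m$, the functions $\int h_n(\cdot+y)\,m(dy)$ have spectral measure $|\hat m|^2\sigma$. We claim that along the subsequence

$$\limsup_n|Eh_n(S_n+W)|\le c_0\iota(H)+H\sigma_a(\mathbb R^d)^{1/2},\qquad H>0.\tag{3.13}$$

For fixed $k$, stationarity and (3.11) give

$$Eh_n(S_n+W)=E\int h_n(x-S_k)\pi_{n+k}^k(x)\,dx=E\int(h_n*p_k^0)\,\pi_{n+k}^0+o(1).$$

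By (3.10) and the Cauchy–Schwarz inequality, the left-hand side of (3.13) is at most

$$c_0\iota(H)+H\Big(E\int|\hat p_k^0|^2\,d\sigma\Big)^{1/2}.$$

It remains to show that $E\int|\hat p_k^0|^2d\sigma_c\to0$ as $k\to\infty$. Since $\sigma_c$ has no atoms,

$$\iint|\hat\sigma_c(x-x')|^2q_k(x)q_k(x')\,dx\,dx'=\iint|\hat q_k(\xi-\xi')|^2\sigma_c(d\xi)\sigma_c(d\xi')\to0.$$

Together with (3.10) this gives

$$E\int|\hat p_k^0\hat w_\tau|^2d\sigma_c=E\iint\hat\sigma_c(x-x')\pi_k^0(x)\pi_k^0(x')\,dx\,dx'\to0.$$

This last conclusion holds for every $\tau>0$, and $\hat w_\tau\to1$ as $\tau\to0$. So (3.13) is proved.

*Step 5. Conclusion.* Let $u\in L^1$ be real with $\hat u(\xi)\hat p_n(\xi)\to0$ for all $\xi$. We show that $\|p_n*u\|\to0$. Since $\|u*w_\tau-u\|\to0$ as $\tau\to0$, it suffices to consider

$$\|p_n*w_\tau*u\|=Eh_n(S_n+W),\qquad h_n(x)=\int\operatorname{sign}(p_n*w_\tau*u)(x+y)\,u(y)\,dy.$$

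The $h_n$ are uniformly equicontinuous and bounded by $\|u\|$. From any subsequence, extract one with a spectral measure $\sigma$.

Given finitely many atoms of $\sigma$, choose a $\mathbb Z$-basis $\xi_1,\dots,\xi_s$ of the group they generate. The product of Fejér kernels of high order in the variables $\xi_i\cdot y$ is a Bochner–Fejér polynomial

$$\mathcal P(y)=\sum_\xi b_\xi e^{-i\xi\cdot y}\ge0,\qquad b_0=1,\quad0\le b_\xi\le1,$$

with $b_\xi$ close to one at the given atoms. Hence $\int(1-b_\xi)^2\sigma_a(d\xi)$ can be made arbitrarily small.

Put $m_L=\mathcal Pq_L$ and $h_n^L=\int h_n(\cdot+y)m_L(y)\,dy$. As $L\to\infty$, we have $\hat m_L(\xi)\to b_\xi$ and $\|m_L\|\to1$. By (3.13),

$$\limsup_L\limsup_n|E(h_n-h_n^L)(S_n+W)|\le2\|u\|\iota(H)+H\Big(\int(1-b_\xi)^2\sigma_a(d\xi)\Big)^{1/2}.$$

On the other hand, $|Eh_n^L(S_n+W)|\le\|p_n*m_L*u\|$. By (3.12), the function $p_n*m_L*u$ differs from

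$$\sum_\xi b_\xi\,\hat p_n(\xi)\hat u(\xi)\,e^{-i\xi\cdot x}q_n(x)$$

by an $L^1$ error which vanishes as $n\to\infty$ and then $L\to\infty$. This finite sum tends to zero in norm by assumption. Choosing first $H$ and then $\mathcal P$, we conclude that $\|p_n*u\|\to0$.

Finally, let $U$ have density $f$ and satisfy (3.2). The result just proved applies to $u=f-f*q_L$. Together with (3.9) it gives $\|p_n*f-q_n\|\to0$. □

3.5. *Proof of Theorem* 3.2. Let $\chi(\xi)=Ee^{i\xi Y}$. Then $0\le\chi\le1$, and $1-\chi(\xi)$ is comparable to $|\xi|^\alpha$ for $|\xi|\le\pi$. By (3.3),

$$|E_{t-1}e^{isY_t/a_n}-\chi(s/a_n)|\le\frac{2|s|}{a_n}\int_0^\infty\min(2,|s|y/a_n)\,\omega(y)\bar F(y)\,dy=o(1/n).$$

Successive conditioning gives the weak limit. If the integral in the theorem is finite, A.3(b) holds and Theorem 3.1 applies. Suppose now that it is infinite.

*The construction.* We shall choose a large even integer $\Lambda$ and a small $\eta>0$. For $k\ge1$ put

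$$z_k=\Lambda^k,\qquad\xi_k=\pi/z_k,\qquad\chi_k=\chi(\xi_k),\qquad\lambda_k=1-\chi_k,\qquad\eta_k=\eta\min(1,\omega(z_k)).$$

By monotonicity of $\omega$, $\sum\eta_k^2=\infty$. Split $\mathbb N$ into consecutive finite intervals $I_m$ such that

$$V_m:=\sum_{k\in I_m}\eta_k^2\ge\max(m,\,V_1+\cdots+V_{m-1}).$$

Lags $n_1<n_2<\cdots$ will be chosen below. The constants $c,C$ do not depend on $\Lambda$, $\eta$ or the lags. For $k\in I_m$ set

$$r_{t,k}=\eta_k\lambda_k\{1+\cos\xi_k(Y_{t-1}+\cdots+Y_{t-n_m})\}.$$

The conditional law of $Y_t$ is obtained from the law of $Y$ by moving, for each $k$, the mass $r_{t,k}$ from the atom at zero to $\pm z_k$ in equal parts. This is possible for small $\eta$.

Such a process exists as a causal function of an i.i.d. sequence. Start from i.i.d. copies of $Y$. At each time, with probability $2\eta_k\lambda_k$ taken from the event that the copy is zero, propose a jump $\pm z_k$ with a fair sign. Accept it with probability $r_{t,k}/(2\eta_k\lambda_k)$, using an independent uniform variable. Since $\xi_kz_j\in2\pi\mathbb Z$ for $j>k$, decisions at level $k$ do not depend on jumps of higher level. Runs of $n_m$ times without any proposal occur arbitrarily far in the past. Starting from such a run determines all later decisions at levels up to $\max I_m$.

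Thus $(Y_t)$ is stationary, ergodic and conditionally symmetric. For small $\eta$,

$$0\le\varepsilon_t(\pm y)\bar F(y)\le\eta\,\omega(y)\sum_{z_k>y}\lambda_k\le\omega(y)\bar F(y),$$

so it belongs to the class in the theorem.

*The bias at one scale.* Put $\tilde\eta_k=\sum_{j<k}\eta_j\Lambda^{-(2-\alpha)(k-j)}$. For large $\Lambda$ we have $\chi_k\ge1/2$ and $\tilde\eta_k\le1$. Young's inequality gives

$$\sum_{k\in I_m}\tilde\eta_k^2\le2(\Lambda^{2-\alpha}-1)^{-2}V_m.\tag{3.14}$$

From $E_{t-1}e^{i\xi Y_t}=\chi(\xi)-\sum_jr_{t,j}(1-\cos\xi z_j)$ we get

$$E_{t-1}e^{i\xi_kY_t}=\chi_k-2r_{t,k}-e_{t,k},\qquad0\le e_{t,k}\le C\lambda_k\tilde\eta_k.$$

At $\xi=2\xi_k$ the deviation from $\chi(\xi)$ is also at most $C\lambda_k\tilde\eta_k$. Summing a geometric series, we obtain

$$|E_0e^{i\xi S_t}-\chi(\xi)^t|\le C(\eta_k+\tilde\eta_k),\qquad\xi\in\{\xi_k,2\xi_k\},\quad t\ge0.\tag{3.15}$$

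Let $n=n_m$ and $k\in I_m$. Then $\cos\xi_kS_n=M_k+A_k$, where

$$\begin{aligned}M_k&=\sum_{t=1}^n\chi_k^{n-t}(\cos\xi_kS_t-E_{t-1}\cos\xi_kS_t),\\A_k&=\chi_k^n-\sum_{t=1}^n\chi_k^{n-t}(2r_{t,k}+e_{t,k})\cos\xi_kS_{t-1}.\end{aligned}$$

The variable $D_t=Y_{t-n}+\cdots+Y_0$ is $\mathcal F_0$-measurable and distributed as $S_{n-t+1}$. By (3.15),

$$\begin{aligned}E[2r_{t,k}\cos\xi_kS_{t-1}]&=\eta_k\lambda_kE\big[2\cos\xi_kS_{t-1}+\cos\xi_kD_t+\cos\xi_k(2S_{t-1}+D_t)\big]\\&=\eta_k\lambda_k\big\{\chi_k^{n-t+1}+O(\eta_k+\tilde\eta_k+e^{-c\lambda_kt})\big\}.\end{aligned}$$

As $n\to\infty$, we have $\lambda_k\sum_t\chi_k^{2(n-t)+1}\to\chi_k/(1+\chi_k)\ge1/3$ and $\sum_t\chi_k^{n-t}e^{-c\lambda_kt}\to0$. We can therefore choose $n_m$ so large that, for all $k\in I_m$,

$$|A_k|\le C(\eta_k+\tilde\eta_k),\qquad EA_k\le-\eta_k/4+C\eta\,\eta_k+C\tilde\eta_k.$$

*Adding the scales.* Let $A=\sum_{k\in I_m}\eta_kA_k$. By (3.14), we can fix $\Lambda$ large and $\eta$ small so that $EA\le-V_m/5$ and $|A|\le CV_m$ for all $m$. Hence $P(A\le-V_m/10)\ge c$.

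The conditional variance of $\cos\xi_kS_t$ is at most $E_{t-1}|e^{i\xi_kY_t}-1|^2\le C\lambda_k$. Orthogonality of martingale differences gives

$$|EM_jM_k|\le\frac{C(\lambda_j\lambda_k)^{1/2}}{\max(\lambda_j,\lambda_k)}\le C\Lambda^{-\alpha|j-k|/2}.$$

Thus $E(\sum_{k\in I_m}\eta_kM_k)^2\le CV_m$. Since $V_m\to\infty$, the functions $f_m(x)=\sum_{k\in I_m}\eta_k\cos\xi_kx$ satisfy

$$\liminf_mP\big(f_m(S_{n_m})\le-V_m/20\big)>0.\tag{3.16}$$

On the other hand, $Ef_m^2(a_n\zeta)\to V_m/2$ as $n\to\infty$, so we may also require $Ef_m^2(a_{n_m}\zeta)\le V_m$. Each $f_m$ has Lipschitz constant at most $\sum_k\xi_k\le\pi$. If $S_n-a_n\zeta_n$ were bounded in probability, we would have $f_m(S_{n_m})=O_P(V_m^{1/2})$. This contradicts (3.16). □

**4. Gaussian quasi maximum likelihood estimation with heavy-tailed innovations.** We return to a strictly stationary solution of (1.1) with true parameter $\theta_0$.

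4.1. *The estimator.* For a parameter $\theta$, let $h_t(\theta)$ be the stationary solution of the volatility recursion driven by the observations. Let $\hat h_t(\theta)$ be its version computed from $X_1,\dots,X_{t-1}$, initialized as in [16], (4.3). Put $\ell_t=-\frac12(X_t^2/h_t+\log h_t)$ and define $\hat\ell_t$ from $\hat h_t$ in the same way. The QMLE $\hat\theta_n$ maximizes $\sum_{t\le n}\hat\ell_t$ over the compact set of [16], (4.4). We have $\sum_{t\le n}\ell_t'(\theta_0)=S_n$ with

$$G_t=h_t'(\theta_0)/\sigma_t^2,\qquad Y_t=(Z_t^2-1)/2.$$

We use the conditions of [16], Theorem 4.4.

C.1. $Z_1^2$ is regularly varying with index $\alpha\in(1,2)$.

C.2. $\theta_0$ is an interior point, and its polynomials $\sum_{i\ge1}\alpha_iz^i$ and $1-\sum_j\beta_jz^j$ have no common root.

C.3. $P(|Z_1|\le x)=o(x^\mu)$ as $x\downarrow0$ for some $\mu>0$. Moreover, $Z_1$ has a density $f$, and zero lies in the closure of the interior of $\{f>0\}$.

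4.2. *A stable representation with quadratic remainder.* Let $nP(|Y_1|>a_n)\to1$, $x_n=n/a_n$ and $\Sigma=EG_1G_1^T$.

THEOREM 4.1. *Under* C.1–C.3, *on an extension of the probability space,*

$$\hat\theta_n=\theta_0+2x_n^{-1}\Sigma^{-1}\zeta_n+O_P(x_n^{-2}),$$

*where every $\zeta_n$ is distributed as the stable vector $\zeta$ with*

$$\log Ee^{i\xi\cdot\zeta}=-\Gamma(1-\alpha)\,E(-i\xi\cdot G_1)^\alpha.$$

We record two consequences before giving the proof.

- The weak limit theorems of [10, 16] amount to a remainder $o_P(x_n^{-1})$. Here it has the order of the quadratic Taylor term, although no second-order regular variation is assumed.
- Let $U$ be an independent vector with a density, and let $r_n\to0$ with $r_nx_n\to\infty$. Then $x_n(\hat\theta_n-\theta_0)+r_nU\to2\Sigma^{-1}\zeta$ in total variation. We make no such claim for $r_n=0$.

PROOF OF THEOREM 4.1. We quote two groups of known facts.

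First, $\hat\theta_n-\theta_0=O_P(x_n^{-1})$, the vector $G_1$ has all moments, $\Sigma$ is invertible, and $(G_t)$ is geometrically $\beta$-mixing. See [16], Theorem 4.4, its proof, and Lemma 4.11.

Second, $h_1''(\theta_0)/\sigma_1^2$ is square integrable, and for a small neighborhood $V$ of $\theta_0$,

$$E\sup_V|\ell_1'''|<\infty,\qquad\sum_{t\ge1}\sup_V|\hat\ell_t'-\ell_t'|<\infty\quad\text{a.s.}$$

These are the standard likelihood estimates of [4], Section 5, and [9], Section 4. They do not involve $EZ_1^4$. They follow from the geometric decay of the initialization error, and from the fact that $\sup_V\sigma_1^2/h_1$ and $\sup_V|h_1^{(k)}|/h_1$, $k\le3$, are independent of $Z_1$ and have any prescribed moment when $V$ is small.

Differentiation gives

$$\sum_{t\le n}\ell_t''(\theta_0)=\sum_{t\le n}\Big(\frac{h_t''(\theta_0)}{\sigma_t^2}-2G_tG_t^T\Big)Y_t-\frac12\sum_{t\le n}G_tG_t^T.$$

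The first sum is $O_P(a_n)$ by Theorem 3.1, applied to each entry that does not vanish identically. By mixing, $\sum_{t\le n}G_tG_t^T=n\Sigma+O_P(\sqrt n)$, and $\sqrt n=o(a_n)$. With probability tending to one, $\hat\theta_n$ solves the likelihood equation. Taylor's formula then yields

$$0=S_n+O_P(1)+\Big\{-\frac n2\Sigma+O_P(a_n)\Big\}(\hat\theta_n-\theta_0)+O_P\big(n|\hat\theta_n-\theta_0|^2\big).$$

Conditions A.1, A.2 and A.3(a) hold, so $S_n=a_n\zeta_n+O_P(1)$ by Theorem 3.1(ii), with $p_+=1$. Since $a_n^2/n\to\infty$, all error terms are $O_P(a_n^2/n)$. Solving for $\hat\theta_n-\theta_0$ proves the theorem. □
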